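\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}

\begin{document}

\title{\textbf{Newton Steps for Metrically Regular Variational Problems Need Exponentially Many Queries, Even with Randomization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence theorems for inexact Newton methods under metric regularity assert that suitable iterates exist. We show that no efficient black-box method can produce them, even for variational problems. Consider $f(x)+\partial g(x)\ni 0$ in $\R^n$, where $f$ is a fixed affine gradient field, $g$ is convex, and the sum is $4$-Lipschitz and globally metrically regular with constant $2$. Every randomized method needs $e^{cn}$ oracle calls to reduce the residual by a fixed fraction, although the oracle supplies proximal points and whole germs of $g$. The order $e^{\Theta(n)}$ is exact, while the strongly regular problems of the same class need a number of calls independent of $n$. The bound carries over to affine variational inequalities with a projection oracle and to a single inexact Newton step on any Riemannian manifold. The proof uses a random hypersurface that is nearly flat at every scale and yet passes extremely close to any prescribed point with high probability.
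\end{abstract}

\section{Introduction}\label{sec:int}

Optimality systems, complementarity problems and variational inequalities are instances of the generalized equation
\begin{equation}\label{eq:GE}
p\in\Omega,\qquad f(p)+F(p)\ni 0,
\end{equation}
in which $f$ is smooth and $F$ is set-valued \cite{Robinson,DRbook}. Louzeiro, Silva, Yuan and Zhang \cite{LSYZ} take $\Omega$ in a Riemannian manifold $\mathcal M$. Extending work in Banach spaces \cite{DR13,CDG}, they analyze the inexact Newton iteration
\begin{equation}\label{eq:INM}
\bigl(f(p_k)+\mathcal Df(p_k)[v_k]+F(\exp_{p_k}v_k)\bigr)\cap R_k(p_k)\neq\varnothing,\qquad p_{k+1}=\exp_{p_k}v_k,
\end{equation}
where $R_k(p_k)$ is the set of tolerated residuals. They obtain linear and quadratic rates from metric regularity of $f+F$, without the local uniqueness demanded by strong regularity.

Such theorems say that a good step $v_k$ exists. They leave open how to find it. In the experiments of \cite{LSYZ} the step is obtained by minimizing a squared residual over the graph of $F$, which is a nonconvex problem. We ask whether metric regularity, with moderate constants, is enough to compute a step at a reasonable cost.

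There are grounds for optimism when $F$ is a convex subdifferential, for instance a normal cone mapping $N_C$. Metric regularity excludes spurious local minima of the residual. Moreover, it is remarked in \cite[Section 3]{LSYZ} that for $f+N_C$ metric regularity amounts to strong regularity. This holds for polyhedral sets \cite{DR96} and for $C^2$-cone reducible sets \cite{MaSun}. It fails in general \cite{MaSun}, but the known counterexamples \cite{KK,MaSun} look harmless: finitely many solution branches meet at a point. For definable subdifferentials, such branching is characterized in \cite{OM}.

Our answer is nevertheless negative. Theorem~\ref{thm:main} gives a family of equations $f(x)+\nabla g(x)=0$ in $\R^n$, with $f$ affine and $g$ convex, which are globally metrically regular with condition number at most $8$ and have residual at most $1$ at the origin. A randomized method making $N=\lfloor e^{cn}\rfloor$ oracle calls brings the residual below $1-2^{-N}$ with probability at most $e^{-cn}$. Since $f$ is affine, each equation is its own Newton subproblem. So the bound applies to every black-box implementation of one step of \eqref{eq:INM}.

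Exponential lower bounds in the oracle model of \cite{NY} are known for Brouwer fixed points \cite{HPV,Rubinstein}, where no regularity is assumed. The closest results concern minimization of a Lipschitz function. They include the randomized bounds of Kornowski and Shamir \cite{KS} and of Kornowski, Padmanabhan and Shamir \cite{KPS}, and the deterministic bound of Ding and Yuan \cite{DY}. From \cite{KS,KPS} we take the idea of hiding all improvement in a narrow cone. Those works deal with one scalar function, which can trap a method at a single point. A square system must trap it along a hypersurface, at each point of which the mapping has to remain open. In our setting the mapping must also be a gradient.

Our hard mappings look like the fold $(t,w)\mapsto(1+|t|,w)$, which has no zero. In reality they wind around a submanifold $\{t=0,\ \sigma(w)=0\}$, and they agree with the fold where $\sigma=0$. The random hypersurface $\{\sigma=0\}$ has a normal that turns slowly through exponentially many scales. Any point chosen in advance is very likely to lie on it up to the finest scale, and an oracle call uncovers at most three more scales. Sets with slowly turning tangent planes, and winding maps around them, are familiar in geometric analysis \cite{DT,BH}. The ingredients added here are the random construction, its bounds independent of $n$, and its use inside a gradient field.

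Section~\ref{sec:pre} fixes the problem class and the oracle. Section~\ref{sec:MR} constructs the hard problems, and Section~\ref{sec:comp} proves the complexity bounds. Section~\ref{sec:app} treats variational inequalities and Newton steps on manifolds, and Section~\ref{sec:con} closes the paper. Three elementary lemmas are proved in the Appendix.

\section{Preliminary}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $D^2$ for the Hessian. Closed balls in $\R^n$ and in $\mathcal M$ are $\mathbb B_r[x]$ and $\mathcal B_r[p]$. Smooth means $C^\infty$. Two functions have the same \emph{germ} at a point if they coincide on some neighborhood of it. They have the same \emph{jet} there if their values and all their derivatives agree at that point.

\begin{definition}
A mapping $\Phi\colon\mathcal M\rightrightarrows\R^n$ with closed graph and $0\in\Phi(\bar p)$ is metrically regular at $\bar p$ for $0$, with constants $\kappa,a,b>0$, if
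\begin{equation}\label{eq:MR}
\dist(p,\Phi^{-1}(y))\le\kappa\dist(y,\Phi(p))
\end{equation}
for all $p\in\mathcal B_a[\bar p]$ and $y\in\mathbb B_b[0]$. It is globally metrically regular with constant $\kappa$ if \eqref{eq:MR} holds for all $p$ and $y$. It is globally strongly regular if, in addition, $\Phi^{-1}$ is single-valued.
\end{definition}

Points of $\R^n$ are written $x=(t,w)\in\R\times\R^{n-1}$, and $e=(1,0)$. From now on
\[
f(x)=e-5x.
\]

\begin{definition}
The class $\mathcal P_n$ consists of the $C^1$ functions $g\colon\R^n\to\R$ such that $\Phi=f+\nabla g$ is $4$-Lipschitz, is globally metrically regular with constant $2$, and satisfies $|\Phi(0)|\le1$.
\end{definition}

Each $g\in\mathcal P_n$ is $1$-strongly convex with $9$-Lipschitz gradient, and $\Phi$ has a zero in $\mathbb B_2[0]$. A method knows $f$ and learns about $g$ as follows.

\begin{definition}\label{def:oracle}
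A call is a pair $(h,\varphi)$. Here $h\colon\R^n\to\R\cup\{\infty\}$ is proper, lower semicontinuous and convex, and $\varphi\colon\R\to\R$ is $C^1$, convex and nondecreasing. We require that $h$ be strongly convex or that $\varphi(s)=s$. The oracle returns the unique minimizer $x$ of $h+\varphi\circ g$ and the germ of $g$ at $x$.
\end{definition}

The minimizer is characterized by
\begin{equation}\label{eq:opt}
-\varphi'(g(x))\nabla g(x)\in\partial h(x).
\end{equation}
Take $\varphi(s)=s$. If $h$ is the indicator of a point, the call gives all local information there, including generalized derivatives of every order. Quadratic $h$ gives proximal points in any metric, and linear $h$ evaluates $(\nabla g)^{-1}$. Other choices of $\varphi$ give projections onto epigraphs.

A \emph{deterministic method} chooses each call, and finally an output $\hat x\in\R^n$, as an arbitrary function of the earlier answers. A \emph{randomized method} may also use a random seed independent of $g$. There is no limit on precision or on computation between calls.

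We use Hoeffding's inequality \cite{Hoeffding} in the following form. If $X_i$ are independent, have mean zero and satisfy $|X_i|\le c_i$, then
\begin{equation}\label{eq:hoeff}
\Pr\Bigl(\Bigl|\sum X_i\Bigr|>\mu\Bigr)\le2\exp\Bigl(-\frac{\mu^2}{2\sum c_i^2}\Bigr).
\end{equation}

\section{Metric Regularity of Gradient Systems}\label{sec:MR}

We start from the planar function
\[
U(t,s)=\frac{t^3-3ts^2}{2\sqrt{t^2+s^2}},\qquad U(0,0)=0.
\]
Its gradient branches at the origin, as in the examples of \cite{KK,MaSun}. By Lemma~\ref{lem:planar} in the Appendix, $\nabla U$ is $\frac72$-Lipschitz, the singular values of $D^2U$ lie in $[1,\frac72]$ away from the origin, and
\begin{equation}\label{eq:axes}
\nabla U(t,0)=(|t|,0),\qquad \nabla U(0,s)=(-\tfrac32|s|,0).
\end{equation}
We shall replace the variable $s$ by a curvilinear coordinate.

\begin{definition}
A smooth function $\sigma\colon\R^{n-1}\to\R$ is admissible if $|\sigma(0)|\le\frac12$ and, at every point,
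\begin{equation}\label{eq:adm}
\bigl||\nabla\sigma|-1\bigr|\le\tfrac1{36},\qquad |\sigma|\,\|D^2\sigma\|\le\tfrac1{36}.
\end{equation}
\end{definition}

Put $W(t,s)=U(t,s)-\frac12s^2$. For admissible $\sigma$ define
\begin{equation}\label{eq:g}
g(x)=W(t,\sigma(w))+\tfrac12|w|^2+\tfrac52|x|^2,\qquad g_0(x)=W(t,0)+\tfrac12|w|^2+\tfrac52|x|^2.
\end{equation}
The function $g_0$ is strongly convex and does not depend on $\sigma$. By \eqref{eq:axes} it produces the fold
\begin{equation}\label{eq:fold}
f(x)+\nabla g_0(x)=(1+|t|,\,w).
\end{equation}

\begin{theorem}\label{thm:MR}
If $\sigma$ is admissible, then $g\in\mathcal P_n$, and for all $x=(t,w)$,
\begin{equation}\label{eq:close}
|\nabla g(x)-\nabla g_0(x)|\le5|\sigma(w)|,\qquad |g(x)-g_0(x)|\le\tfrac94\sigma(w)^2.
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma=\frac1{36}$. The set $B=\{t=0,\ \sigma(w)=0\}$ is a closed submanifold of codimension two. The mapping $\Phi=f+\nabla g$ is locally Lipschitz, and it is smooth off $B$.

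Define $P\colon\R^n\to\R^2$ by $P(z_0,z)=(z_0,\langle\nabla\sigma(w),z\rangle)$. Let $\hat P$ be the same map with $\nabla\sigma(w)$ normalized to unit length. Off $B$,
\[
D\Phi=\diag(0,I)+P^{\mathsf T}D^2W(t,\sigma)P+W_s(t,\sigma)\diag(0,D^2\sigma).
\]
The gradient of $W$ is $\frac92$-Lipschitz and $W_s(t,0)=0$. So the last term has norm at most $\frac92\gamma$. Replacing $P$ by $\hat P$ changes the middle term by at most $\frac92\gamma(2+\gamma)$. These two errors add up to less than $\frac12$.

In an orthonormal basis beginning with $e$ and $(0,\nabla\sigma/|\nabla\sigma|)$,
\[
\diag(0,I)+\hat P^{\mathsf T}D^2W\hat P=\diag(D^2U,I).
\]
Hence the singular values of $D\Phi$ lie in $[\frac12,4]$ off $B$. It follows that $\Phi$ is $4$-Lipschitz. By Lemma~\ref{lem:lift} in the Appendix it is globally metrically regular with constant $2$.

With $a=|\sigma(0)|\le\frac12$, formula \eqref{eq:axes} gives $|\Phi(0)|^2\le(1-\frac32a)^2+(1+\gamma)^2a^2\le1$. Finally,
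\[
\nabla g-\nabla g_0=P^{\mathsf T}\bigl(\nabla W(t,\sigma)-\nabla W(t,0)\bigr),\qquad g-g_0=W(t,\sigma)-W(t,0),
\]
and \eqref{eq:close} follows from the same two properties of $W$.
\end{proof}

\subsection{A Random Family of Admissible Functions}\label{sec:family}

Let $n\ge6$ and $T\ge1$. We first build a function $S$ on the open unit ball $\D\subset\R^{n-1}$, and then pass to $\R^{n-1}$.

Fix two smooth monotone functions on $\R$. The first, $\Theta$, equals $\pi/2$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. The second, $\psi$, equals $0$ on $(-\infty,\frac12]$ and $\frac18$ on $[1,\infty)$, and has $\psi'\le\frac12$. For $\epsilon\in(0,\frac1{100}]$ put
\[
\eta=e^{-1/\epsilon},\qquad q=\eta/8\le\epsilon,\qquad r_k=q^k.
\]
The letter $C$ denotes constants that depend only on $\Theta$ and $\psi$. In particular, they do not depend on $\epsilon$, $n$ or $T$.

Let $\ell=\lfloor(n-1)/2\rfloor\ge n/3$. Choose disjoint sets $I_0,I_1\subset\{1,\dots,n-1\}$ of size $\ell$, and put $I_k=I_{k\bmod2}$. The random parameter is $\omega=(\omega_0,\dots,\omega_T)$, where
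\[
\omega_0\in\{-1,1\}^{I_0},\qquad \omega_k\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}^{I_k}\quad(k\ge1).
\]
All entries are independent and uniform. We call $\omega_k$ the $k$th \emph{level}.

At level zero, set $\xi_0(v)=\ell^{-1/2}\sum_{i\in I_0}\omega_{0i}v_i$ and $\zeta_0=\chi_0=0$. For $k\ge1$ set
\begin{equation}\label{eq:levels}
\xi_k=\frac{\sqrt2\,r_k}{\epsilon\ell}\sum_{i\in I_k}\sin a_{ki},\qquad
\zeta_k=\frac{r_k}{\epsilon\ell}\sum_{i\in I_k}\cos2a_{ki},\qquad
\chi_k=\frac{\sqrt2\,r_k}{\epsilon\sqrt\ell}\sum_{i\in I_k}b(v_i)\cos a_{ki},
\end{equation}
where
\[
a_{ki}=\frac{\epsilon\sqrt\ell}{r_k}\,v_i+\omega_{ki},\qquad b(y)=\frac{\sin(\epsilon\sqrt\ell\,y)}{\epsilon\sqrt\ell}.
\]
The function $\xi_k$ will serve as $S$ at scale $r_k$. The other two detect the points where it is unfit for this purpose. Lemma~\ref{lem:levels} in the Appendix shows that on $\D$, for $k\ge1$,
\begin{gather}
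|\nabla\xi_k|^2\le2,\qquad|\nabla\zeta_k|^2\le4,\qquad|\nabla\chi_k|^2\le8,\label{eq:first}\\
\|D^2\xi_k\|\le\frac{\sqrt2\,\epsilon}{r_k},\qquad\|D^2\zeta_k\|\le\frac{4\epsilon}{r_k},\qquad\|D^2\chi_k\|\le\frac6{r_k},\label{eq:second}\\
|\nabla\xi_k|^2=1+\frac{\epsilon\zeta_k}{r_k},\qquad\Bigl|\langle\nabla\xi_k,v\rangle-\frac{\epsilon\chi_k}{r_k}\Bigr|\le\epsilon.\label{eq:detect}
\end{gather}
The bounds \eqref{eq:first} and \eqref{eq:second} also hold for $k=0$.

Starting from $S_0=\xi_0$ and $E_0=0$, define for $k=1,\dots,T$
\begin{equation}\label{eq:rec}
\begin{aligned}
Q_k&=\bigl(\xi_{k-1}^2+\xi_k^2+\zeta_k^2+\chi_k^2+E_{k-1}^2\bigr)^{1/2},\qquad& E_k&=\eta r_k\,\psi\bigl(Q_k/(\eta r_k)\bigr),\\
\theta_k&=\Theta\bigl(\epsilon\ln(Q_k/r_k)\bigr),& S_k&=S_{k-1}\cos\theta_k+\xi_k\sin\theta_k.
\end{aligned}
\end{equation}
We put $\theta_k=\pi/2$ where $Q_k=0$, and $S=S_T$. Both $E_k$ and $\theta_k$ are constant near the zeros of $Q_k$, so $E_k$, $\theta_k$ and $S_k$ are smooth.

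As $Q_k$ falls from $r_k$ to $\eta r_k$, the angle $\theta_k$ rises from $0$ to $\pi/2$, and $\xi_k$ takes over from $\xi_{k-1}$. The term $E_k$ keeps all finer levels switched off until this exchange is complete.

\begin{lemma}\label{lem:angles}
Wherever $0<Q_k\le r_k$, we have $|\nabla\theta_k|\le C\epsilon/Q_k$ and $\|D^2\theta_k\|\le C\epsilon/Q_k^2$.
\end{lemma}

\begin{proof}
Write $Q_k=|V|$ with $V=(\xi_{k-1},\xi_k,\zeta_k,\chi_k,E_{k-1})$. Suppose that $|\nabla E_{k-1}|\le3$. Then \eqref{eq:first} gives $\|DV\|^2\le2+2+4+8+9=25$. Hence $|\nabla Q_k|\le5$ and $|\nabla E_k|\le\frac52$. By induction these bounds hold for all $k$. With \eqref{eq:second} we obtain, where $Q_k>0$,
\begin{equation}\label{eq:D2Q}
\|D^2Q_k\|\le\frac{25}{Q_k}+\frac{13}{r_k}+\|D^2E_{k-1}\|.
\end{equation}
Let $H_k=\eta r_k\sup_\D\|D^2E_k\|$. The derivatives of $E_k$ vanish unless $Q_k\ge\eta r_k/2$. So the chain rule and \eqref{eq:D2Q} give
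\[
H_k\le25\sup|\psi''|+\tfrac12\bigl(50+13\eta+qH_{k-1}\bigr).
\]
Since $H_0=0$, it follows that $H_k\le C$ for all $k$. As $\eta r_{k-1}=8r_k$, we get $\|D^2E_{k-1}\|\le C/r_k$. Therefore $\|D^2Q_k\|\le C/Q_k$ where $0<Q_k\le r_k$. Differentiating the formula for $\theta_k$ finishes the proof.
\end{proof}

The next lemma says that at most one exchange is under way at any point. This is why the estimates do not deteriorate as $T$ grows.

\begin{lemma}\label{lem:form}
For $v\in\D$, let $m\in\{0,\dots,T\}$ be the largest index such that $Q_k(v)\le\eta r_k$ for all $1\le k\le m$. Then one of the following holds:
\begin{enumerate}
\item[(i)] $S$ has the same jet at $v$ as $\xi_m$;
\item[(ii)] $m<T$, $\eta r_{m+1}<Q_{m+1}(v)<r_{m+1}$, and $S$ has the same jet at $v$ as $\xi_m\cos\theta_{m+1}+\xi_{m+1}\sin\theta_{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Q_k(v)\le\eta r_k$, then $\theta_k$ has the jet of the constant $\pi/2$ at $v$. If $Q_k(v)\ge r_k$, it has the jet of $0$. Thus $S_m$ has the jet of $\xi_m$, which settles the case $m=T$.

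Let $m<T$. Whenever $k<T$ and $Q_k(v)\ge\eta r_k$, we have $E_k(v)=r_{k+1}$, and hence $Q_{k+1}(v)\ge r_{k+1}$. Starting with $k=m+1$, we find that $Q_k(v)\ge r_k$ for every $k\ge m+2$. So $S$ has the jet of $S_{m+1}$. This gives (i) if $Q_{m+1}(v)\ge r_{m+1}$, and (ii) otherwise.
\end{proof}

Now put
\begin{equation}\label{eq:sigma}
\rho(w)=\sqrt{1+|w|^2},\qquad v(w)=w/\rho(w),\qquad \sigma_\omega(w)=\rho(w)\,S(v(w)).
\end{equation}

\begin{proposition}\label{prop:adm}
There is an absolute constant $\epsilon\in(0,\frac1{100}]$ for which $\sigma_\omega$ is admissible for all $n\ge6$, all $T$ and all $\omega$.
\end{proposition}

\begin{proof}
Write $\mathcal LS=S-\langle\nabla S,v\rangle$. We claim that on $\D$
\begin{equation}\label{eq:claim}
|S|\le1,\qquad\bigl||\nabla S|-1\bigr|\le C\epsilon,\qquad|S|\,\|D^2S\|\le C\epsilon,\qquad|\mathcal LS|\le C\epsilon.
\end{equation}
If $k\ge1$ and $Q_k(v)\le r_k$, then $|\xi_k|,|\zeta_k|,|\chi_k|\le r_k\le\epsilon$ at $v$. So \eqref{eq:second} and \eqref{eq:detect} give
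\begin{equation}\label{eq:good}
|\xi_k|\le1,\qquad\bigl||\nabla\xi_k|^2-1\bigr|\le\epsilon,\qquad|\xi_k|\,\|D^2\xi_k\|\le2\epsilon,\qquad|\mathcal L\xi_k|\le3\epsilon.
\end{equation}
The linear function $\xi_0$ satisfies \eqref{eq:good} throughout $\D$. This proves \eqref{eq:claim} in case (i) of Lemma~\ref{lem:form}.

In case (ii), \eqref{eq:good} holds for $k=m$ and for $k=m+1$. Abbreviate $\theta=\theta_{m+1}$ and $Q=Q_{m+1}$, and put
\[
Y=-\xi_m\sin\theta+\xi_{m+1}\cos\theta,\qquad Z=-\sin\theta\,\nabla\xi_m+\cos\theta\,\nabla\xi_{m+1}.
\]
Then $|S|,|Y|\le Q\le1$ and $|Z|\le2$. At $v$ we have
\begin{align*}
\nabla S&=\cos\theta\,\nabla\xi_m+\sin\theta\,\nabla\xi_{m+1}+Y\nabla\theta,\\
\mathcal LS&=\cos\theta\,\mathcal L\xi_m+\sin\theta\,\mathcal L\xi_{m+1}-Y\langle\nabla\theta,v\rangle,\\
D^2S&=\cos\theta\,D^2\xi_m+\sin\theta\,D^2\xi_{m+1}+Z\nabla\theta^{\mathsf T}+\nabla\theta\,Z^{\mathsf T}+YD^2\theta-S\,\nabla\theta\,\nabla\theta^{\mathsf T}.
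\end{align*}
The gradients $\nabla\xi_m$ and $\nabla\xi_{m+1}$ are orthogonal, because $I_m\cap I_{m+1}=\varnothing$. By Lemma~\ref{lem:angles}, $|Y\nabla\theta|\le C\epsilon$. The first two formulas therefore give the bounds on $\nabla S$ and $\mathcal LS$. The third, with \eqref{eq:second}, Lemma~\ref{lem:angles} and $Q\le r_{m+1}$, gives $\|D^2S\|\le C\epsilon/Q$. This proves \eqref{eq:claim}.

Let $\Pi=I-vv^{\mathsf T}$, so that $\|\Pi\|\le1$. We have $\nabla\rho=v$ and $Dv=\Pi/\rho$. Consequently
\[
\nabla\sigma_\omega=\nabla S+(\mathcal LS)v,\qquad \rho\,D^2\sigma_\omega=\Pi(D^2S)\Pi+(\mathcal LS)\Pi.
\]
Thus \eqref{eq:claim} implies \eqref{eq:adm} once $\epsilon$ is small enough. Finally, $\xi_0(0)=0$, so Lemma~\ref{lem:form} gives $|\sigma_\omega(0)|=|S(0)|\le r_1$.
\end{proof}

We fix this $\epsilon$ for the rest of the paper and put $\mu=\epsilon q^2$. For $0\le j\le T$, call $v\in\D$ \emph{$j$-typical} for $\omega$ if
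\[
|\xi_k(v)|,\ |\zeta_k(v)|,\ |\chi_k(v)|\le r_{k+2}\qquad(0\le k\le j).
\]
Call it \emph{weakly $j$-typical} if the same holds with $2r_{k+2}$ in place of $r_{k+2}$. Both properties depend only on the levels $0,\dots,j$. We apply the same words to $x=(t,w)$ through $v(w)$.

\begin{lemma}\label{lem:typical}
Let $v\in\D$ and $0\le j\le T$.
\begin{enumerate}
\item[(i)] The probability that $v$ is not $j$-typical is at most $6(T+1)e^{-\mu^2n/12}$.
\item[(ii)] If $v$ is weakly $j$-typical, then $|S(v)|\le r_{j+1}$.
\item[(iii)] If $v$ is weakly $j$-typical for two parameters that agree on all levels $k\ge j$, then the two functions $S$ have the same germ at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $k\ge1$, each of $\epsilon\xi_k/r_k$, $\epsilon\zeta_k/r_k$ and $\epsilon\chi_k/r_k$ is a sum of independent terms of mean zero. In the notation of \eqref{eq:hoeff} each has $\sum c_i^2\le2/\ell$. For $\chi_k$ this uses $|b(v_i)|\le|v_i|$. So each exceeds $\mu=\epsilon r_{k+2}/r_k$ in absolute value with probability at most $2e^{-\mu^2\ell/4}$. The same bound applies to $\xi_0$, whose threshold is $r_2\ge\mu$. Sum over the levels and use $\ell\ge n/3$.

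(ii) Let $1\le k\le j$ and suppose that $E_{k-1}(v)=0$. Then
\[
Q_k(v)^2\le4r_{k+1}^2+12r_{k+2}^2<16r_{k+1}^2=(\eta r_k/2)^2,
\]
so $E_k(v)=0$. By induction, $Q_k(v)<\eta r_k/2$ for $1\le k\le j$. Hence $m\ge j$ in Lemma~\ref{lem:form}. In case (ii) of that lemma, $|S|\le Q_{m+1}\le r_{j+1}$. In case (i), $|S|=|\xi_m|$, which is at most $2r_{j+2}$ if $m=j$ and at most $Q_m\le r_{j+1}$ if $m>j$.

(iii) The strict inequalities just obtained persist near $v$. There $S_j=\xi_j$ and $E_j=0$, and the remaining steps of \eqref{eq:rec} use only the levels $k\ge j$.
\end{proof}

\section{Complexity}\label{sec:comp}

Let $g_\omega\in\mathcal P_n$ be given by \eqref{eq:g} with $\sigma=\sigma_\omega$, and let $\Phi_\omega=f+\nabla g_\omega$. The point returned by the oracle depends on $\omega$, so Lemma~\ref{lem:typical}(i) cannot be applied to it. We use instead the \emph{reference point} of a call $(h,\varphi)$, defined as the minimizer $x^0=(t^0,w^0)$ of $h+\varphi\circ g_0$. It depends on the call alone.

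\begin{lemma}\label{lem:stab}
The point $x$ returned for $g_\omega$ satisfies $|x-x^0|\le11|\sigma_\omega(w^0)|$.
\end{lemma}

\begin{proof}
Write $g=g_\omega$, $z=x-x^0$ and $s=|\sigma_\omega(w^0)|$. Put
\[
\lambda=\varphi'(g(x)),\quad\lambda_0=\varphi'(g_0(x^0)),\quad G=g(x)-g_0(x^0),\quad K=\tfrac12|z|^2-5s|z|-\tfrac94s^2.
\]
Both $\lambda$ and $\lambda_0$ are nonnegative. If both vanish, then $h$ is strongly convex and both points minimize it, so $z=0$. Assume that $\lambda+\lambda_0>0$.

By \eqref{eq:opt} and the monotonicity of $\partial h$,
\[
\lambda\langle\nabla g(x),z\rangle\le\lambda_0\langle\nabla g_0(x^0),z\rangle.
\]
Strong convexity of $g$, with \eqref{eq:close} at $x^0$, gives
\begin{align*}
\langle\nabla g(x),z\rangle&\ge g(x)-g(x^0)+\tfrac12|z|^2\ge G+K,\\
\langle\nabla g_0(x^0),z\rangle&\le5s|z|+g(x)-g(x^0)-\tfrac12|z|^2\le G-K.
\end{align*}
Hence $(\lambda-\lambda_0)G+(\lambda+\lambda_0)K\le0$. The first term is nonnegative because $\varphi'$ is nondecreasing. So $K\le0$, which yields $|z|\le(5+\sqrt{29.5})s\le11s$.
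\end{proof}

\begin{lemma}\label{lem:call}
Let $2\le j\le T$, and let $\omega$ and $\omega'$ agree on all levels $k\ge j-2$. If the reference point of a call is $j$-typical for both, then the oracle gives the same answer for $g_\omega$ and $g_{\omega'}$.
\end{lemma}

\begin{proof}
Let $x=(t,w)$ be the point returned for $g_\omega$. Lemmas~\ref{lem:typical}(ii) and~\ref{lem:stab} give
\[
|w-w^0|\le11\rho(w^0)r_{j+1}\le\rho(w^0)/2.
\]
Since $\rho$ is $1$-Lipschitz, $\|Dv\|\le2/\rho(w^0)$ on the segment from $w^0$ to $w$. Thus $|v(w)-v(w^0)|\le22r_{j+1}$.

By \eqref{eq:first}, the functions $\xi_k,\zeta_k,\chi_k$ are $3$-Lipschitz on $\D$ for either parameter. Between $v(w^0)$ and $v(w)$ they change by at most $66r_{j+1}\le r_j$. For $k\le j-2$ this is at most $r_{k+2}$. So $x$ is weakly $(j-2)$-typical for both parameters.

By Lemma~\ref{lem:typical}(iii), $g_\omega$ and $g_{\omega'}$ have the same germ at $x$. In particular $x$ satisfies \eqref{eq:opt} for $g_{\omega'}$, and so it is also the point returned for $g_{\omega'}$.
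\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $N=\lfloor e^{cn}\rfloor$, there is a finite family $(g_\omega)$ in $\mathcal P_n$ such that, if
\begin{enumerate}
\item[(i)] $\omega$ is drawn uniformly at random, and
\item[(ii)] a randomized method makes at most $N$ calls to the oracle for $g_\omega$ and outputs $\hat x$,
\end{enumerate}
then
\[
\Pr\bigl(|f(\hat x)+\nabla g_\omega(\hat x)|<1-2^{-N}\bigr)\le e^{-cn}.
\]
In particular, for each such method there is a fixed $g\in\mathcal P_n$ for which the same bound holds.
\end{theorem}

\begin{proof}
Take $c=\mu^2/48$ and the family of Section~\ref{sec:family} with $T=4N$. By conditioning on the seed, we may assume that the method is deterministic. We may also assume that it makes exactly $N$ calls.

For $i\le N$, let $x_i^0$ be the reference point of the $i$th call, and let $x_{N+1}^0=\hat x$. These points depend on $\omega$ through the earlier answers. Put $j_i=T-3(i-1)$. Let $\mathcal E_i$ be the event that $x_l^0$ is $j_l$-typical for every $l\le i$, with $\mathcal E_0$ the whole parameter set.

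Fix $i\le N+1$. Suppose that $\omega,\omega'\in\mathcal E_{i-1}$ agree on all levels $k>j_i$. We show by induction on $l<i$ that the two runs receive the same $l$th answer. If the earlier answers coincide, so does the $l$th call. Its reference point is $j_l$-typical for both parameters. The parameters agree on all levels $k\ge j_l-2$, since $j_l-2>j_i$. So Lemma~\ref{lem:call} applies. It follows that $x_i^0$ is the same in both runs.

Now condition on the levels $k>j_i$. We have just shown that $x_i^0$ is then one fixed point on $\mathcal E_{i-1}$. The levels $k\le j_i$ are still independent and uniform. Lemma~\ref{lem:typical}(i) gives
\[
\Pr(\mathcal E_{i-1}\setminus\mathcal E_i)\le6(T+1)e^{-4cn}.
\]
Hence $\mathcal E_{N+1}$ fails with probability at most $6(N+1)(4N+1)e^{-4cn}\le60e^{-2cn}$. This is at most $e^{-cn}$ if we choose $n_0\ge6$ with $e^{cn_0}\ge60$.

On $\mathcal E_{N+1}$, the output $\hat x=(t,w)$ is $N$-typical. By \eqref{eq:fold}, \eqref{eq:close} and Lemma~\ref{lem:typical}(ii),
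\[
|\Phi_\omega(\hat x)|\ge\rho(w)-5|\sigma_\omega(w)|\ge\rho(w)\bigl(1-5q^{N+1}\bigr)\ge1-2^{-N}.
\]
The last assertion of the theorem follows by averaging over $\omega$.
\end{proof}

For comparison we record two elementary upper bounds. The second is a short computation with a difference of Moreau envelopes, in the spirit of the D-gap function \cite{Peng}.

\begin{proposition}\label{prop:upper}
Let $g\in\mathcal P_n$, $\Phi=f+\nabla g$ and $0<\delta\le\frac12$. A deterministic method finds $x$ with $|\Phi(x)|\le\delta$
\begin{enumerate}
\item[(i)] with at most $33^n\lceil\log_2(1/\delta)\rceil$ calls;
\item[(ii)] with $O(\log(1/\delta))$ calls, uniformly in $n$, if $\Phi$ is globally strongly regular.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $|\Phi(x)|\le r$, then $\mathbb B_{2r}[x]$ contains a zero. This ball has an $r/8$-net with at most $33^n$ points, and one of them has residual at most $r/2$.

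(ii) We have $\Phi=\nabla u$ with $u(x)=g(x)+t-\frac52|x|^2$. Strong regularity gives $|x-x'|\le2|\Phi(x)-\Phi(x')|$. Let $\lambda=\frac1{16}$ and, for $i=1,2$,
\[
m_i(z)=\min_x\Bigl\{u(x)+\frac{|x-z|^2}{2i\lambda}\Bigr\}.
\]
One call yields the minimizer $x_i$. It satisfies $z=x_i+i\lambda y_i$, where $y_i=\Phi(x_i)=\nabla m_i(z)$. So $x_i$ is $2$-Lipschitz in $z$, and $\Psi=m_1-m_2$ has a $16$-Lipschitz gradient.

Inserting each minimizer in the other problem gives $\frac\lambda4|y_1|^2\le\Psi\le\lambda|y_2|^2$. Also,
\[
\lambda|y_2|=|x_1-x_2+\lambda(y_1-y_2)|\le3|y_1-y_2|=3|\nabla\Psi|.
\]
Thus $\Psi\le144|\nabla\Psi|^2$. The step $z\mapsto z-\frac1{16}\nabla\Psi(z)$ therefore multiplies $\Psi$ by at most $1-\frac1{4608}$. At $z=0$ we have $|y_2|\le1+\frac12|y_2|$, so $\Psi(0)\le\frac14$. The bound $|\Phi(x_1)|^2\le64\Psi$ completes the proof.
\end{proof}

We add three comments. First, the number of calls needed to reach residual $\frac12$ on $\mathcal P_n$ is $e^{\Theta(n)}$, with or without randomization. Requiring uniqueness of solutions, with all constants unchanged, lowers it to $O(1)$.

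Second, the hard problems have very mild singularities. Each $g_\omega$ is smooth off a submanifold of codimension two. Its gradient is built from smooth maps and the planar semialgebraic map $\nabla U$, so it is semismooth. The difficulty comes from the number of scales, which the regularity constant does not control.

Third, the proof gives a very small value of $c$, and we have not tried to improve it.

\section{Application}\label{sec:app}

We transfer Theorem~\ref{thm:main} to two settings considered in \cite{LSYZ}. Throughout, $n\ge n_0$ and $N=\lfloor e^{cn}\rfloor$.

\begin{corollary}[Variational Inequality Problem]
For every $R\ge3$ there are an affine $5$-Lipschitz map $\hat f$ on $\R^{n+1}$ and a finite family of closed convex sets $C_\omega$ such that:
\begin{enumerate}
\item[(i)] $\hat\Phi=\hat f+N_{C_\omega}$ has a zero in $\mathbb B_3[0]$ and satisfies \eqref{eq:MR} with $\kappa=3$ for all $p,y\in\mathbb B_R[0]$;
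\item[(ii)] for uniformly random $\omega$, a randomized method using $N$ projections onto $C_\omega$ outputs a point within distance $\frac15$ of a zero of $\hat\Phi$ with probability at most $e^{-cn}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $M$ bound all $|g_\omega|$ and $|\nabla g_\omega|$ on $\mathbb B_{10R}[0]$, and let $\Lambda=100(M+R)$. Writing $g=g_\omega$, define
\[
C_\omega=\{(x,\tau):\Lambda\tau\ge g(x)\},\qquad\hat f(x,\tau)=(f(x),\Lambda).
\]
At a boundary point the normal cone is generated by $(\nabla g(x),-\Lambda)$. So, for $|s|<\Lambda$,
\begin{equation}\label{eq:epi}
(y,s)\in\hat\Phi(x,\tau)\iff\tau=g(x)/\Lambda\ \text{ and }\ \Phi^s(x)=y,\qquad\text{where }\ \Phi^s=\Phi_\omega-\frac s\Lambda\nabla g.
\end{equation}
Let $|s|\le R$. Off the set $B$ from the proof of Theorem~\ref{thm:MR}, the singular values of $D\Phi^s$ are at least $\frac12-\frac9{100}$. By Lemma~\ref{lem:lift}, $\Phi^s$ is globally metrically regular with constant $\frac52$.

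A zero of $\Phi_\omega$ in $\mathbb B_2[0]$ gives a zero of $\hat\Phi$ in $\mathbb B_3[0]$. Next take $(x,\tau)$ and $(y,s)$ in $\mathbb B_R[0]$, and let $\Delta=\dist((y,s),\hat\Phi(x,\tau))$. Since $|\Phi^s(0)-y|\le2.01R$, the set $\hat\Phi^{-1}(y,s)$ meets $\mathbb B_{6R}[0]$. This proves \eqref{eq:MR} when $\Delta\ge3R$.

If $\Delta<3R$, the nearest element $(y',s')$ of $\hat\Phi(x,\tau)$ has $|s'|<\Lambda$. By \eqref{eq:epi}, $\tau=g(x)/\Lambda$ and
\[
|\Phi^s(x)-y|\le|y'-y|+|s'-s|M/\Lambda\le1.01\Delta.
\]
So $\Phi^s(\tilde x)=y$ for some $\tilde x$ with $|\tilde x-x|\le2.6\Delta$. This point lies in $\mathbb B_{10R}[0]$, whence $|g(\tilde x)-g(x)|/\Lambda\le|\tilde x-x|/100$. This proves (i).

The projection of $(z,z_0)$ onto $C_\omega$ is $(x,\max\{z_0,g(x)/\Lambda\})$, where $x$ is returned by the call
\[
h(x)=\tfrac12|x-z|^2,\qquad\varphi(s)=\tfrac12\max\{s/\Lambda-z_0,0\}^2.
\]
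If an output $(\hat x,\hat\tau)$ is within $\frac15$ of a zero, then \eqref{eq:epi} gives $|\Phi_\omega(\hat x)|\le\frac45$. Now (ii) follows from Theorem~\ref{thm:main}.
\end{proof}

In the second application the starting point can be placed arbitrarily close to a solution while the regularity constants stay fixed.

\begin{corollary}[Newton Step on a Manifold]
Let $\mathcal M$ be a complete Riemannian manifold of dimension $n$, and let $p_0\in\mathcal M$. There is $r>0$ such that, for every $\delta\in(0,r/100)$, there are a smooth map $\tilde f\colon\mathcal M\to\R^n$ and a finite family of mappings $F_\omega$ with domain $\Omega=\mathcal B_r[p_0]$ satisfying:
\begin{enumerate}
\item[(i)] $\tilde f+F_\omega$ has residual at most $\delta$ at $p_0$ and a zero $\bar p\in\mathcal B_{2\delta}[p_0]$, and it is metrically regular at $\bar p$ for $0$ with $\kappa=3$ and $a=b=r/40$;
\item[(ii)] if $R_0(p_0)\subset\mathbb B_{\iota\delta}[0]$ with $\iota<1-2^{-N}$, and $\omega$ is uniformly random, then a randomized method that sees the germs of $F_\omega$ at $N$ adaptively chosen points finds a step $v_0$ of length at most $r$ satisfying \eqref{eq:INM} for $(\tilde f,F_\omega)$ with probability at most $e^{-cn}$.
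\end{enumerate}
\end{corollary}

\begin{proof}
Identify $\mathcal T_{p_0}\mathcal M$ isometrically with $\R^n$. Choose $r$ below the injectivity radius and so small that $\exp_{p_0}$ is $\frac32$-Lipschitz on $\mathbb B_r[0]$. For $|z|\le r$ put
\[
\tilde f(\exp_{p_0}z)=\delta f(z/\delta),\qquad F_\omega(\exp_{p_0}z)=\{\delta\nabla g_\omega(z/\delta)\}.
\]
Extend $\tilde f$ smoothly to $\mathcal M$.

The map $z\mapsto\delta\Phi_\omega(z/\delta)$ is $4$-Lipschitz and globally metrically regular with constant $2$. Its value at $0$ has norm at most $\delta$. This gives $\bar p$. For $|z|,|y|\le r/20$, the number $\Delta=|\delta\Phi_\omega(z/\delta)-y|$ is at most $0.26r$. So $y$ has a preimage within $2\Delta$ of $z$, and that preimage lies in $\mathbb B_r[0]$. Applying $\exp_{p_0}$ gives \eqref{eq:MR} with $\kappa=3$. Since $\mathcal B_{r/40}[\bar p]\subset\mathcal B_{r/20}[p_0]$, (i) follows.

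Because $f$ is affine, for $|v_0|\le r$ we have
\[
\tilde f(p_0)+\mathcal D\tilde f(p_0)[v_0]+F_\omega(\exp_{p_0}v_0)=\{\delta\Phi_\omega(v_0/\delta)\}.
\]
Each germ of $F_\omega$ is obtained from one call for $g_\omega$. Theorem~\ref{thm:main} gives (ii).
\end{proof}

\section{Conclusion}\label{sec:con}

Metric regularity guarantees that Newton iterates exist, but it does not make them computable at a subexponential cost. We proved this for gradient systems and for variational inequalities, with absolute regularity constants and against randomized methods. Any efficient implementation of \eqref{eq:INM} must therefore use further structure.

Two questions remain. One is how the base of the exponential depends on the condition number in the variational case. The other is the randomized complexity of strongly regular equations whose set-valued part is monotone but not a subdifferential. Our construction relies on branching and does not apply to them.

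\appendix
\section{Appendix}

\begin{lemma}\label{lem:planar}
Away from the origin, the singular values of $D^2U$ lie in $[1,\frac72]$. The function $U$ is $C^1$, its gradient is $\frac72$-Lipschitz, and \eqref{eq:axes} holds.
\end{lemma}

\begin{proof}
In polar coordinates $U=\frac12r^2\cos3\alpha$. In the orthonormal polar frame,
\[
D^2U=\begin{pmatrix}\cos3\alpha&-\frac32\sin3\alpha\\[2pt]-\frac32\sin3\alpha&-\frac72\cos3\alpha\end{pmatrix}.
\]
With $y=\cos3\alpha$, the eigenvalues are $\frac14\bigl(-5y\pm\sqrt{36+45y^2}\bigr)$. Their absolute values are at most $\frac72$. They are at least $1$, because $36+45y^2-(4+5|y|)^2=20(1-|y|)^2\ge0$. Homogeneity gives $U\in C^1$, and the Lipschitz bound follows. Formula \eqref{eq:axes} is a direct computation.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $B\subset\R^n$ be a closed submanifold of codimension two. Let $\Phi\colon\R^n\to\R^n$ be locally Lipschitz. Suppose that off $B$ it is smooth, with invertible derivative and $\|(D\Phi)^{-1}\|\le\kappa$. Then $\Phi$ is globally metrically regular with constant $\kappa$.
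\end{lemma}

\begin{proof}
The set $\Phi(B)$ has measure zero, and $\Phi$ is a local diffeomorphism off $B$. So the points $x$ with $a=\Phi(x)\notin\Phi(B)$ are dense. Fix such a point. The set $\{a+\lambda(\Phi(z)-a):z\in B,\ \lambda\in\R\}$ is a locally Lipschitz image of an $(n-1)$-dimensional manifold, so it has measure zero. For $y$ outside it, the segment $[a,y]$ misses $\Phi(B)$.

Solve $\dot z=D\Phi(z)^{-1}(y-a)$ in $\R^n\setminus B$ with $z(0)=x$. Then $\Phi(z(s))=a+s(y-a)$ and $|\dot z|\le\kappa|y-a|$. For $s\le1$ the solution can neither escape to infinity nor tend to a point of $B$. Hence it exists on $[0,1]$, with $\Phi(z(1))=y$ and $|z(1)-x|\le\kappa|y-\Phi(x)|$.

This proves \eqref{eq:MR} for a dense set of pairs $(x,y)$. For any other pair, approximate it by such pairs and pass to a convergent subsequence of the preimages.
\end{proof}

\begin{lemma}\label{lem:levels}
For $k\ge1$, the functions \eqref{eq:levels} satisfy \eqref{eq:first}--\eqref{eq:detect} on $\D$.
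\end{lemma}

\begin{proof}
All three functions are sums of functions of one variable, so their Hessians are diagonal. For $i\in I_k$, write $a=a_{ki}$ and $b=b(v_i)$. Then
\begin{gather*}
\partial_i\xi_k=\sqrt{2/\ell}\,\cos a,\qquad\partial_i^2\xi_k=-\frac{\sqrt2\,\epsilon}{r_k}\sin a,\qquad
\partial_i\zeta_k=-\frac2{\sqrt\ell}\sin2a,\qquad\partial_i^2\zeta_k=-\frac{4\epsilon}{r_k}\cos2a,\\
\partial_i\chi_k=\frac{\sqrt2\,r_k}{\epsilon\sqrt\ell}\,b'\cos a-\sqrt2\,b\sin a,\\
\partial_i^2\chi_k=\frac{\sqrt2\,r_k}{\epsilon\sqrt\ell}\,b''\cos a-2\sqrt2\,b'\sin a-\frac{\sqrt2\,\epsilon\sqrt\ell}{r_k}\,b\cos a.
\end{gather*}
The bounds for $\xi_k$ and $\zeta_k$ are immediate. We also have $|b|\le\min\{|v_i|,1/(\epsilon\sqrt\ell)\}$, $|b'|\le1$, $|b''|\le\epsilon\sqrt\ell$ and $r_k\le\epsilon$. Hence $|\nabla\chi_k|\le2\sqrt2$ and
\[
|\partial_i^2\chi_k|\le\sqrt2\,r_k+2\sqrt2+\sqrt2/r_k\le6/r_k.
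\]
The identity in \eqref{eq:detect} follows from $2\cos^2a=1+\cos2a$. Finally, $|v_i-b(v_i)|\le\frac12\epsilon\sqrt\ell\,v_i^2$, and so
\[
\Bigl|\langle\nabla\xi_k,v\rangle-\frac{\epsilon\chi_k}{r_k}\Bigr|\le\sqrt{2/\ell}\sum_{i\in I_k}|v_i-b(v_i)|\le\epsilon.\qedhere
\]
\end{proof}

\end{document}
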